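\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{On distribution-free chains for Talagrand's functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G17; 60E15; 46E30}
\keywords{$\varphi$-sub-Gaussian distribution; Generic chaining; Admissible sequence; Inverse Ackermann function.}

\begin{abstract}
The functional $\gamma_\varphi$ that bounds a $\varphi$-sub-Gaussian process is an infimum over admissible sequences of partitions. We ask how much is lost when one sequence has to serve many Orlicz functions $\varphi$. For power functions, the loss is at most a universal constant on every metric space. For powers corrected by $s$ iterated logarithms, with exponents ranging over a compact set with nonempty interior, the worst loss on $N$-point spaces is $\alpha(N)^s$, up to constants depending on the family; here $\alpha$ is the inverse Ackermann function. For all Orlicz functions, the worst loss is of order $\log^*N$. The lower bounds are attained in Euclidean space.
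\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t)_{t\in T}$ be a stochastic process indexed by a metric space $(T,d)$. Chaining bounds its supremum by following each point through finer and finer partitions of $T$. After the work of Dudley \cite{Du} and Fernique \cite{Fe}, Talagrand \cite{T87,T21} proved that a centered Gaussian process with canonical metric $d$ satisfies $\mathsf E\sup_{t}X_t\asymp\gamma_2(T,d)$, where
\begin{equation}\label{gbeta}
\gamma_\beta(T,d)=\inf_{\mathcal A}\sup_{t\in T}\sum_{n\ge0}2^{n/\beta}\Delta(A_n(t)).
\end{equation}
The infimum runs over admissible sequences of partitions, and $\Delta(A_n(t))$ is the diameter of the cell of $t$ in the $n$-th partition. Suppose more generally that
\begin{equation}\label{incr}
\mathsf P\big(|X_t-X_{t'}|>u\,d(t,t')\big)\le2\exp(-\varphi^*(u)),\qquad u>0,
\end{equation}
where $\varphi^*$ is the conjugate of an Orlicz function $\varphi$. To bound the $p$-th moment of the supremum, Chen, Li, Liu and Wang \cite{CLLW}, extending Dirksen \cite{Di}, introduced
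\begin{equation}\label{gphi}
\gamma_{\varphi,p}(T,d)=\inf_{\mathcal A}S_{\varphi,p}(\mathcal A),\qquad
S_{\varphi,p}(\mathcal A)=\sup_{t\in T}\sum_{n\ge k_p}\varphi^{*(-1)}(2^n)\Delta(A_n(t)),
\end{equation}
with $k_p=\lfloor\log_2p\rfloor$. We omit the index $p$ when $p=1$.

The distribution enters (\ref{gphi}) twice: it fixes the weights, and it influences which sequences come close to the infimum. This paper asks whether the second dependence is real. Can the chain be chosen before $\varphi$ is known? For a family $\Phi$ of Orlicz functions, let $U(T,\Phi)$ be the infimum of the numbers $U\ge1$ for which a single admissible sequence $\mathcal A$ satisfies
\[
S_\varphi(\mathcal A)\le U\gamma_\varphi(T,d)\qquad\text{for all }\varphi\in\Phi .
\]
Let $U_N(\Phi)$ be the supremum of $U(T,\Phi)$ over spaces with at most $N$ points, $N\ge2$. Our main result, contained in Theorems \ref{upper}, \ref{lowerall} and \ref{lowerlog}, is
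\begin{equation}\label{main}
U_N(\Phi)\asymp
\begin{cases}
1&\text{for the power functions }x^{a},\ 1<a<\infty,\\
\alpha(N)^s&\text{for the functions }x^{a_0}(\log x)^{a_1}\cdots(\log^{(s)}x)^{a_s},\\
\log^*N&\text{for all Orlicz functions.}
\end{cases}
\end{equation}
Here the formulas describe $\varphi$ at infinity, $\log^{(s)}$ is the $s$-fold logarithm, and $\alpha$ is the inverse Ackermann function. In the second line, the exponents range over a compact subset of $(1,\infty)\times\mathbb R^s$ with nonempty interior, and the constants depend on the family; see Definition \ref{logfam}.

The first bound holds on infinite spaces too. Thus every metric space has one admissible sequence that is optimal, up to a universal factor, for all $\gamma_\beta$ with $\beta\ge1$. The second line shows that this fails for $x^a(\log x)^b$, even when $(a,b)$ is confined to an arbitrarily small neighborhood of the Gaussian point $(2,0)$. We also construct a compact subset of $\ell^2$ on which every admissible sequence has $S_\varphi(\mathcal A)=\infty$ for some $\varphi$ with $\gamma_\varphi<\infty$.

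Two standard arguments give weaker upper bounds. Dudley's partitions do not depend on $\varphi$, and they lose at most a factor of order $\log\log N$. The common refinement used for mixed tails in \cite{T21,Di} handles $M$ functions with a loss of order at most $M$; we obtain the optimal order $\log^*M$. Sharp constructions have been studied for one distribution at a time. Van Handel \cite{vH} builds admissible sequences by interpolation for a given exponent. Borst, Dadush, Olver and Sinha \cite{BDOS} compute nearly optimal chaining trees for a given tail of log-concave type. Hu, Wang and Wu \cite{HWW} treat canonical processes with given log-concave tails. To our knowledge, the simultaneous problem has not been considered. Questions of a similar kind have been answered for hierarchical clustering \cite{DL} and network design \cite{GP}.

The upper bounds reduce to a covering problem for integer sequences. We solve it by a recursion on blocks of Ackermann length, a device known from range queries \cite{Yao} and Davenport--Schinzel sequences \cite{HS}. The lower bounds use trees, as is customary since \cite{T87}. In our trees, each branch carries its own Orlicz function.

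Throughout, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants are universal unless a dependence is stated. Section 2 describes the families of Orlicz functions. Section 3 reduces the problem to a combinatorial one, and Section 4 proves the upper bounds. Section 5 contains the matching examples and some applications. Section 6 discusses what remains open.

\section{Families of Orlicz functions}

We follow the terminology of \cite{BK,CLLW}. An Orlicz $N$-function is an even convex function $\varphi:\mathbb R\to[0,\infty)$, vanishing only at $0$, such that $\varphi(x)/x$ tends to $0$ at $0$ and to $\infty$ at $\infty$. By an \emph{Orlicz function} we mean one that also satisfies the $Q$-condition $\liminf_{x\to0}\varphi(x)/x^2>0$. Its conjugate is $\varphi^*(x)=\sup_y(xy-\varphi(y))$. Inequality (\ref{incr}) holds when the increments are $\varphi$-sub-Gaussian, that is, when $\log\mathsf Ee^{\lambda(X_t-X_{t'})}\le\varphi(\lambda d(t,t'))$ for all real $\lambda$.

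Write $w_\varphi(n)=\varphi^{*(-1)}(2^n)$. Since $\varphi^{*(-1)}$ is increasing and concave,
\begin{equation}\label{weight}
0<w_\varphi(n)\le w_\varphi(n+1)\le2w_\varphi(n).
\end{equation}
Sections 3 and 4 apply to any family of weights satisfying (\ref{weight}), whether or not they come from Orlicz functions.

\begin{definition}\label{order}
A family $\Phi$ has \emph{order $s\ge0$ with constant $K$} if there are sequences $\bar w_\varphi$ with $w_\varphi\le\bar w_\varphi\le Kw_\varphi$ such that $\bar w_\varphi-c\bar w_\psi$ changes sign at most $s+1$ times, for all $\varphi,\psi\in\Phi$ and $c>0$. Zero terms are ignored in counting sign changes.
\end{definition}

\begin{remark}\label{powers}
The weights $2^{n/\beta}$, $1\le\beta<\infty$, have order $0$ with constant $1$. By the \emph{power functions} we mean the functions equal to $x^2/2$ for $|x|\le1$ and to $(|x|^a-1)/a+1/2$ for $|x|\ge1$, where $1<a<\infty$. Conjugation replaces $a$ by $\beta=a/(a-1)$. The weight is therefore $(\beta(2^n-\frac12)+1)^{1/\beta}$, which lies between $2^{n/\beta}$ and $2\cdot2^{n/\beta}$. So the power functions have order $0$ with constant $2$.
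\end{remark}

For $x\ge1$, put $\lambda_0(x)=x$ and $\lambda_{j+1}(x)=1+\log\lambda_j(x)$. By induction, $\lambda_j(y)-\lambda_j(x)\le\log(y/x)$ for $j\ge1$ and $y\ge x$. Hence
\begin{equation}\label{potter}
1\le\lambda_j(y)/\lambda_j(x)\le1+\log(y/x),\qquad 1\le x\le y,\quad j\ge1.
\end{equation}

\begin{definition}\label{logfam}
Let $s\ge1$, and let $\Theta\subset(1,\infty)\times\mathbb R^s$ be compact with nonempty interior. A family $\{\varphi_a:a\in\Theta\}$ of Orlicz functions is \emph{$s$-logarithmic} if
\[
\varphi_a(x)\asymp g_a(x):=\prod_{j=0}^s\lambda_j(x)^{a_j},
\]
with constants independent of $x\ge1$ and $a\in\Theta$.
\end{definition}

\begin{remark}
Such a family exists for every $\Theta$. Take $\varphi_a'(x)=x$ on $[0,1]$ and $\varphi_a'(x)=\max_{1\le y\le x}g_a(y)/y$ for $x\ge1$, and use (\ref{potter}).
\end{remark}

For real $x\ge0$, let $L_j(x)=\log\lambda_j(2^x)$. Then $L_0(x)=x\log2$ and $L_{j+1}=\log(1+L_j)$, so $0\le L_{j+1}(x)\le L_j(x)\le x$. For $\eta\in\mathbb R^{s+1}$, write
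\[
\eta[x]=\sum_{j=0}^s\eta_jL_j(x),\qquad|\eta|=\sum_{j=0}^s|\eta_j|.
\]

\begin{lemma}\label{logweights}
Let $\Phi$ be $s$-logarithmic and $\theta(a)=(1-1/a_0,a_1/a_0,\dots,a_s/a_0)$. There is $K_0=K_0(\Phi)\ge1$ such that, for all $a\in\Theta$ and $n\ge0$,
\begin{equation}\label{lw}
K_0^{-1}\le w_{\varphi_a}(n)e^{-\theta(a)[n]}\le K_0,\qquad\sum_{m\le n}w_{\varphi_a}(m)\le K_0w_{\varphi_a}(n).
\end{equation}
Moreover, $\Phi$ has order $s$ with some constant.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $\Phi$. If $y=\varphi_a(x)$ is large, then $\log y\asymp\log x$, so $\lambda_j(y)\asymp\lambda_j(x)$ for $1\le j\le s$. Thus
\[
\varphi_a^{(-1)}(y)\asymp y^{1/a_0}\prod_{j=1}^s\lambda_j(y)^{-a_j/a_0}.
\]
This extends to all $y\ge1$, since $\varphi_a$ is convex and $\varphi_a(1)\asymp1$. Every $N$-function satisfies $y\le\varphi^{(-1)}(y)\varphi^{*(-1)}(y)\le2y$; see \cite[\S2]{KR}. This gives the first part of (\ref{lw}). By (\ref{potter}), it follows that $w_{\varphi_a}(m)/w_{\varphi_a}(n)\le C2^{-\theta_0(a)(n-m)}(1+n-m)^C$ for $m\le n$. As $\min_\Theta\theta_0>0$, the second part follows.

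Each Wronskian $W(1,L_0,\dots,L_j)$, $j\le s$, is a polynomial in $L_0,\dots,L_s$ divided by a product of factors $1+L_i$. It is not identically zero, because the functions are analytic and linearly independent. The lexicographically leading monomial dominates at infinity. Hence none of these Wronskians vanishes on some half-line $[n_s,\infty)$.

We use P\'olya's theorem \cite{Po}: if $W(u_0,\dots,u_j)$ has no zero on an interval for every $j\le m$, then a nontrivial linear combination of $u_0,\dots,u_m$ has at most $m$ zeros there. It shows that $\eta[x]-\log c$ either vanishes identically or has at most $s+1$ zeros in $[n_s,\infty)$. We may therefore take $\bar w_{\varphi_a}(n)=C\exp(\theta(a)[\max\{n,n_s\}])$.
\end{proof}

\begin{definition}
Let $\log^*N$ be the number of applications of $\log_2$ needed to bring $N$ down to at most $1$. Let $F^{(j)}$ denote the $j$-fold iterate of a function $F$. For integers $n\ge1$, put
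\[
F_0(n)=n+1,\qquad F_{k+1}(n)=F_k^{(n)}(n).
\]
The \emph{inverse Ackermann function} is $\alpha(N)=\min\{k\ge1:F_k(k)\ge N\}$.
\end{definition}

The numbers $F_k(n)$ exceed $n$ and are nondecreasing in both variables. We have $F_1(n)=2n$ and $F_2(n)=n2^n$, while $F_3(n)$ is at least a tower of twos of height $n$. For each $n\ge2$, $F_k(n)\to\infty$ as $k\to\infty$.

\section{Talagrand's functionals and catalogues}

Put $N_0=1$ and $N_n=2^{2^n}$ for $n\ge1$. A sequence $\mathcal A=(\mathcal A_n)_{n\ge0}$ of partitions of $T$ is \emph{admissible} if $\mathcal A_{n+1}$ refines $\mathcal A_n$ and $\card\mathcal A_n\le N_n$ for every $n$. We assume that $T$ is bounded, since otherwise all the functionals are infinite. We abbreviate $\gamma_{\varphi,p}(T,d)$ to $\gamma_{\varphi,p}$.

Let $e_n$ be the infimum of the largest cell diameter over partitions of $T$ into at most $N_n$ cells. By definition,
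\begin{equation}\label{sud}
w_\varphi(n)e_n\le\gamma_{\varphi,p},\qquad n\ge k_p.
\end{equation}
Fix a partition $\mathcal E_n$ into at most $N_n$ cells of diameter at most $2e_n$. This is possible also when $e_n=0$, since then $\card T\le N_n$.

We begin with two elementary lemmas.

\begin{lemma}\label{merge}
Let $r\ge0$ be an integer. For each $n\ge0$, let $\mathfrak P_n$ be a nonempty collection of at most $2^{2^{n+r}}$ partitions of $T$, each with at most $N_n$ cells. Then some admissible sequence satisfies
\[
\Delta(A_{n+r+2}(t))\le\min_{\mathcal P\in\mathfrak P_n}\Delta(P(t)),\qquad t\in T,\ n\ge0,
\]
where $P(t)$ is the cell of $t$ in $\mathcal P$.
\end{lemma}

\begin{proof}
List the cells of all partitions in $\mathfrak P_n$ by nondecreasing diameter, and group the points according to the first cell containing them. We get a partition $\mathcal B_n$ with at most $2^{2^{n+r+1}}$ cells, and $\Delta(B_n(t))$ is at most the stated minimum. The common refinement of $\mathcal B_0,\dots,\mathcal B_n$ has at most $N_{n+r+2}$ cells. Take it as $\mathcal A_{n+r+2}$, and let the earlier partitions be trivial.
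\end{proof}

\begin{lemma}\label{compact}
Fix $\Phi$, $h$ and $C$. Suppose that for every finite $b$ some admissible sequence satisfies
\[
\sum_{k_p\le n<b}w_\varphi(n)\Delta(A_{n+h}(t))\le C\gamma_{\varphi,p},\qquad t\in T,\ \varphi\in\Phi,\ p\ge1.
\]
Then the same is true for $b=\infty$.
\end{lemma}

\begin{proof}
Encode $\mathcal A_n$ by a labeling $\chi_n:T\to\{1,\dots,N_n\}$. The admissible sequences form a closed subset of the compact product $\prod_n\{1,\dots,N_n\}^T$. On this space,
\[
\Delta(A_n(t))=\sup_{x,y}d(x,y)\mathbf 1\{\chi_n(x)=\chi_n(y)=\chi_n(t)\}
\]
is lower semicontinuous. The conditions for $b=1,2,\dots$ thus define decreasing nonempty closed sets, which have a common point.
\end{proof}

Lemma \ref{merge} lets us follow many chains at once, but only a bounded number at each level. The next definition records which ones to follow.

\begin{definition}
Let $\mathcal F$ be a finite family of integer-valued functions on a finite interval $I$ of integers. A \emph{catalogue of cost $c$} consists of lists $\mathcal C_n\subset\mathcal F$, $n\in I$, with the following property. For every $f\in\mathcal F$ there is a set $\mathcal G\subset\mathcal F$ of at most $c$ functions such that, for each $n\in I$,
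\[
f(n)\le g(n)\quad\text{for some }g\in\mathcal G\cap\mathcal C_n.
\]
We then say that $\mathcal G$ \emph{covers} $f$.
\end{definition}

Given sequences with $w_\varphi\le\bar w_\varphi\le Kw_\varphi$, define the \emph{paths}
\begin{equation}\label{path}
f_{\varphi,\ell}(n)=\Big\lceil\log_2\frac{\bar w_\varphi(n)}{\bar w_\varphi(\ell)}\Big\rceil,\qquad n\ge\ell\ge0.
\end{equation}
By (\ref{weight}), $f_{\varphi,\ell}(n)$ takes at most $n+2+2\log_2K$ values as $\varphi$ varies.

\begin{proposition}\label{reduce}
Let $J$ be a finite interval of nonnegative integers. Suppose that, for every $\ell$, every subfamily of $\{f_{\varphi,\ell}:\varphi\in\Phi\}$, restricted to $J\cap[\ell,\infty)$, has a catalogue of cost $c$ with $\card\mathcal C_n\le2^{2^{n+r}}$. Put $h=r+4$. Then there is an admissible sequence such that, for all $t\in T$, $\varphi\in\Phi$ and $p\ge1$,
\begin{gather}
\Delta(A_{n+h}(t))\le2e_n\qquad\text{for all }n\ge0,\label{red1}\\
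\sum_{n\in J,\ n\ge k_p}w_\varphi(n)\Delta(A_{n+h}(t))\le(2+8K^2c)\gamma_{\varphi,p}.\label{red2}
\end{gather}
\end{proposition}

\begin{proof}
If $\gamma_{\varphi,p}=0$, then (\ref{red2}) follows from (\ref{sud}) and (\ref{red1}). So we consider only pairs $\xi=(\varphi,p)$ with $0<\gamma_{\varphi,p}<\infty$, and put $u_\xi=w_\varphi/\gamma_{\varphi,p}$.

Let $\ell=\ell(\xi)$ be the first $n\ge k_p$ with $u_\xi(n)e_n>2^{-n-1}$, or $\infty$ if there is none. If $\ell<\infty$, then by (\ref{sud}) there is $j\in\{0,\dots,\ell\}$ with
\[
2^{-j-1}<u_\xi(\ell)e_\ell\le2^{-j}.
\]
Call $(\ell,j)$ the class of $\xi$, and write $f_\xi=f_{\varphi,\ell}$. Two pairs $\xi,\xi'$ of the same class satisfy $u_\xi(\ell)\le2u_{\xi'}(\ell)$. Hence, for $n\ge\ell$,
\begin{equation}\label{dom}
f_\xi(n)\le f_{\xi'}(n)\quad\Longrightarrow\quad u_\xi(n)\le4K^2u_{\xi'}(n).
\end{equation}

For each class, take a catalogue of its paths on $J\cap[\ell,\infty)$. For each restricted path $g$ of the class, fix a pair $\xi(g)$ of the class that produces it. The sum defining the functional of $\xi(g)$ starts no later than $\ell$, so there is an admissible sequence $\mathcal A^g$ with
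\begin{equation}\label{near}
\sup_t\sum_{n\ge\ell}u_{\xi(g)}(n)\Delta(A_n^g(t))\le2.
\end{equation}
Let $\mathfrak P_n$ consist of $\mathcal E_n$ and of the partitions $\mathcal A_n^g$, where $g$ belongs to the $n$-th list of some class. At most $(n+1)^2$ classes have $\ell\le n$, so
\[
\card\mathfrak P_n\le1+(n+1)^22^{2^{n+r}}\le2^{2^{n+r+2}}.
\]
Apply Lemma \ref{merge} with $r+2$ in place of $r$. The resulting sequence satisfies (\ref{red1}).

Now fix $\xi$ and $t$. For $k_p\le n<\ell(\xi)$ we have $u_\xi(n)\Delta(A_{n+h}(t))\le2^{-n}$, so these levels contribute at most $2$. For the other levels in $J$, let $\mathcal G$ cover $f_\xi$. By (\ref{dom}),
\[
u_\xi(n)\Delta(A_{n+h}(t))\le4K^2\sum_{g\in\mathcal G}u_{\xi(g)}(n)\Delta(A_n^g(t)).
\]
Summing over $n$ and using (\ref{near}) gives at most $8K^2c$.
\end{proof}

\section{Upper bounds via catalogues}

For an integer $N\ge2$, call $T$ \emph{$N$-doubling} if every subset is a union of at most $N$ sets of at most half its diameter. Every space with at most $N$ points is $N$-doubling.

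\begin{theorem}\label{upper}
Let $(T,d)$ be a metric space and $\Phi$ a family of Orlicz functions. Assume one of the following:
\begin{enumerate}
\item[(a)] $\Phi$ has order $0$ with constant $K$, and $\Lambda=1$;
\item[(b)] $\Phi$ has order $s\ge1$ with constant $K$, $T$ is $N$-doubling, and $\Lambda=\alpha(N)^s$;
\item[(c)] $T$ is $N$-doubling, and $\Lambda=\log^*N$;
\item[(d)] $\card\Phi\le M$ for an integer $M\ge2$, and $\Lambda=\log^*M$.
\end{enumerate}
Then there is one admissible sequence $\mathcal A$ such that, for all $\varphi\in\Phi$ and $p\ge1$,
\begin{equation}\label{upperineq}
S_\varphi(\mathcal A)\le C\Lambda\,\gamma_\varphi(T,d),\qquad S_{\varphi,Cp}(\mathcal A)\le C\Lambda\,\gamma_{\varphi,p}(T,d).
\end{equation}
The constant $C$ depends only on $K$ in \textup{(a)} and only on $s,K$ in \textup{(b)}. It is universal in \textup{(c)} and \textup{(d)}.
\end{theorem}

The proof uses three combinatorial lemmas. Say that $\mathcal F$ has \emph{alternation at most $q$} if no difference of two of its members takes nonzero values of alternating signs at $q+1$ increasing points. A family with alternation at most $1$ is totally ordered pointwise.

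\begin{lemma}\label{alt}
If $\Phi$ has order $s$, and the paths are formed from the sequences of Definition \ref{order}, then $\{f_{\varphi,\ell}:\varphi\in\Phi\}$ has alternation at most $s+1$ for every $\ell$.
\end{lemma}

\begin{proof}
Suppose that $f_{\varphi,\ell}-f_{\psi,\ell}$ alternates at $n_1<\dots<n_q$. Then $n_1>\ell$. For $c=\bar w_\varphi(\ell)/\bar w_\psi(\ell)$, the sequence $\bar w_\varphi-c\bar w_\psi$ has the same signs at these points and vanishes at $\ell$. A small change of $c$ keeps these signs and makes the sign at $\ell$ opposite to that at $n_1$. This gives $q$ sign changes, so $q\le s+1$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{ack}
Let $q\ge1$ and $k\ge0$, and let $I=[a,b)$ be an interval of integers with $1\le a<b\le F_k(a)$. Let $\mathcal F$ be a finite family of integer-valued functions on $I$ with alternation at most $q$. Suppose that for each $n\in I$ it has at most $H(n)$ distinct restrictions to $[a,n]$. Then $\mathcal F$ has a catalogue of cost
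\[
c(q,k)=2\binom{q-1+k}{k}-1
\]
with $\card\mathcal C_n\le c(q,k)\,n^{q-1}H(n)$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal F$ is nonempty, and we argue by induction on $q+k$. If $q=1$, or if $k=0$ so that $I$ is a single point, then $\mathcal F$ has a greatest element. Let every list consist of that element.

Suppose that $q\ge2$ and $k\ge1$. Put $a_j=\min\{b,F_{k-1}^{(j)}(a)\}$, and let $m$ be the first index with $a_m=b$. Then $m\le a$, and $I$ is the union of the blocks $I_j=[a_j,a_{j+1})$, $0\le j<m$.

For each such $j$, choose $\mathcal R_j\subset\mathcal F$ containing exactly one representative of each restriction to $[a,a_j)$. In particular, $\mathcal R_0$ has one element. Call $f\in\mathcal F$ \emph{open at $j$} if no $g\in\mathcal R_j$ satisfies $f\le g$ on the whole of $[a_j,b)$. For $j\ge1$, let $\mathcal H_j$ consist of the restrictions to $[a,a_j)$ of the functions open at $j$.

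We claim that $\mathcal H_j$ has alternation at most $q-1$. Otherwise, two functions $f,f'$ open at $j$ alternate at points $n_1<\dots<n_q<a_j$. Exchanging them if necessary, assume that $f(n_q)<f'(n_q)$. Let $g\in\mathcal R_j$ agree with $f'$ on $[a,a_j)$. Since $f$ is open at $j$, there is $n\ge a_j$ with $f(n)>g(n)$. Then $f-g$ alternates at the $q+1$ points $n_1,\dots,n_q,n$, a contradiction.

Apply the induction hypothesis with $(q-1,k)$ to each $\mathcal H_j$. Apply it with $(q,k-1)$ to the restriction of $\mathcal F$ to each $I_j$; this is allowed because $a_{j+1}\le F_{k-1}(a_j)$. In each of these auxiliary families, identify every member with one fixed extension in $\mathcal F$. For $n\in I_i$, let $\mathcal C_n$ be the union of
\begin{itemize}
\item the $n$-th lists of the families $\mathcal H_j$ with $j>i$;
\item the $n$-th list of the block $I_i$;
\item the sets $\mathcal R_0,\dots,\mathcal R_i$.
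\end{itemize}
Pascal's rule gives $c(q-1,k)+c(q,k-1)+1=c(q,k)$. Since $m\le a\le n$,
\[
\card\mathcal C_n\le\big(n\,c(q-1,k)n^{q-2}+c(q,k-1)n^{q-1}+n\big)H(n)\le c(q,k)n^{q-1}H(n).
\]

It remains to bound the cost. If $f$ is not open at $0$, then $\mathcal R_0$ covers it. Otherwise, let $j$ be the largest index at which $f$ is open. On $[a,a_j)$, it is covered by $c(q-1,k)$ functions from the catalogue of $\mathcal H_j$. On $I_j$, it is covered by $c(q,k-1)$ functions. On $[a_{j+1},b)$, it is covered by one member of $\mathcal R_{j+1}$, because it is not open at $j+1$. The first or last interval may be empty. The total is at most $c(q,k)$.
\end{proof}

\begin{lemma}\label{star}
Let $\mathcal F$ be a family of functions on $[\ell,b)$, $\ell\ge0$, that vanish at $\ell$ and have increments in $\{0,1\}$. Then $\mathcal F$ has a catalogue of cost $1+\log^*b$ with $\card\mathcal C_n\le2^{2^n}$. If $\card\mathcal F\le M$, it also has one of cost $2+\log^*M$ with the same bound on the lists.
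\end{lemma}

\begin{proof}
Put $a_0=0$ and $a_{j+1}=2^{a_j}$. For all $n\in[a_j,a_{j+1})$ use the same list, containing one representative of each restriction to the levels below $a_{j+1}$. It has at most $2^{a_{j+1}}\le2^{2^n}$ members. One function per block covers any $f$, and at most $1+\log^*b$ blocks meet $[0,b)$. For the second assertion, use these lists for $n<M$ and put $\mathcal C_n=\mathcal F$ for $n\ge M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
It suffices to find an admissible sequence with
\begin{equation}\label{shifted}
\sup_t\sum_{n\ge k_p}w_\varphi(n)\Delta(A_{n+h}(t))\le C_0\Lambda\gamma_{\varphi,p},\qquad\varphi\in\Phi,\ p\ge1,
\end{equation}
where $h$ and $C_0$ depend only on the permitted parameters. Indeed, $k_{2^hp}=k_p+h$, so (\ref{weight}) gives $S_{\varphi,2^hp}(\mathcal A)\le2^hC_0\Lambda\gamma_{\varphi,p}$. The first $h$ terms of $S_\varphi(\mathcal A)$ add at most $2^hw_\varphi(0)\Delta(T)\le2^h\gamma_\varphi$. This yields (\ref{upperineq}).

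In case (a), Lemma \ref{alt} shows that the paths with a given $\ell$ are totally ordered. On a finite interval, any nonempty subfamily therefore has a catalogue of cost $1$ with one-element lists. In case (d), take $\bar w_\varphi=w_\varphi$. By (\ref{weight}) the paths have increments in $\{0,1\}$, and Lemma \ref{star} gives cost $2+\log^*M$. In both cases, apply Proposition \ref{reduce} with $J=[0,b)$ and $r=0$. The bound does not depend on $b$, so Lemma \ref{compact} gives (\ref{shifted}).

Now let $T$ be $N$-doubling. For $n\ge N$ we have $N^2N_n\le N_{n+1}$. Splitting each cell of a partition twice shows that $e_{n+1}\le e_n/4$ for such $n$. By (\ref{weight}) and (\ref{sud}), any sequence satisfying (\ref{red1}) then obeys
\begin{equation}\label{tail}
\sum_{n\ge\max\{N,k_p\}}w_\varphi(n)\Delta(A_{n+h}(t))\le4\gamma_{\varphi,p}.
\end{equation}
Case (c) follows from (\ref{tail}), Lemma \ref{star} and Proposition \ref{reduce}, with $\bar w_\varphi=w_\varphi$ and $J=[0,N)$.

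In case (b), put $k=\alpha(N)$ and $J=[k,N)$. Whenever $J\cap[\ell,\infty)$ is nonempty, its left endpoint $a$ satisfies $N\le F_k(k)\le F_k(a)$. By Lemma \ref{alt}, we may apply Lemma \ref{ack} with $q=s+1$ and $H(n)=(n+2+2\log_2K)^{n+1}$. The cost is at most $2(k+1)^s$. Since $k\le n$ on $J$, the lists have size at most
\[
2(n+1)^{2s}H(n)\le2^{2^{n+r}}
\]
for some $r=r(s,K)$. Proposition \ref{reduce} controls the levels in $J$, and (\ref{tail}) controls the levels $n\ge N$. Each level with $k_p\le n<k$ contributes at most $2\gamma_{\varphi,p}$, by (\ref{sud}) and (\ref{red1}). The left side of (\ref{shifted}) is thus at most
\[
\big(2k+6+16K^2(k+1)^s\big)\gamma_{\varphi,p}.
\]
Since $s\ge1$, this proves (\ref{shifted}).
\end{proof}

\section{Examples and Applications}

We now show that the orders in Theorem \ref{upper} cannot be improved, and then draw some consequences.

\subsection{Test trees}

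A \emph{leveled tree} of depth $D\in\{1,2,\dots,\infty\}$ is a rooted tree of the following form. Each vertex $v$ of depth less than $D$ is called internal. It has an integer \emph{level} $n(v)\ge0$ and exactly $N_{n(v)+1}$ children. Vertices of depth $D$ are leaves. The level of an internal child exceeds that of its parent by at least $2$.

A \emph{branch} is a maximal path from the root, and $t_j$ denotes the vertex of depth $j$ on the branch $t$.

\begin{definition}\label{test}
A \emph{test tree with constant $B\ge1$} is a leveled tree with two further pieces of data. Each branch $z$ has an Orlicz function $\varphi_z$, with weight $w_z$. Each internal vertex has a number $\delta(v)>0$, nonincreasing along branches. For all branches $t,z$, we require that
\begin{enumerate}
\item[(i)] $\sum_{m\le n}w_z(m)\le Bw_z(n)$ for all $n$;
\item[(ii)] $B^{-1}\le\delta(v)w_z(n(v))\le B$ for every internal $v\in z$;
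\item[(iii)] $\sum_{v}\delta(v)w_z(n(v))\le B$, where $v$ runs over the internal vertices of $t\setminus z$.
\end{enumerate}
\end{definition}

Let $T$ be the set of branches. For $t\ne t'$, put $d(t,t')=\delta(v)$, where $v$ is their last common vertex. Set $\delta=0$ on leaves. By (ii), $\delta$ tends to $0$ along infinite branches, so $T$ is a compact ultrametric space. If $(\mathbf e_v)$ is orthonormal, then
\[
t\longmapsto\sum_{j\ge1}\Big(\frac{\delta(t_{j-1})^2-\delta(t_j)^2}{2}\Big)^{1/2}\mathbf e_{t_j}
\]
embeds $T$ isometrically in $\ell^2$.

\begin{proposition}\label{tree}
For a test tree of depth $D$, we have $\gamma_{\varphi_z}(T,d)\le9B^3$ for every branch $z$. On the other hand, every admissible sequence satisfies $S_{\varphi_z}(\mathcal A)\ge D/B$ for some branch $z$.
\end{proposition}

\begin{proof}
Given $\mathcal A$, let $T_n$ contain one point from each cell of $\mathcal A_n$. An internal vertex $v$ has more than $N_{n(v)}$ children, so one of them lies on no branch in $T_{n(v)}$. Starting at the root, always move to such a child. The resulting branch $z$ satisfies
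\[
\Delta(A_{n(v)}(z))\ge d(z,T_{n(v)})\ge\delta(v)
\]
at each of its $D$ internal vertices. Their levels are distinct, so (ii) gives the second assertion.

For the first assertion, fix $z$. Let $j(t)$ be the depth of the last common vertex of $t$ and $z$, with $j(z)=D$. Let $\mathcal P_n$ classify the branches $t$ by $\min\{n,j(t)\}$. Let $\mathcal Q_n$ classify them by their first vertex that is a leaf or has level at least $n-2$. That vertex is determined by at most one choice of a child for each level $m\le n-3$. Hence, for $n\ge1$,
\[
\card\mathcal P_n\le n+1\le2^{2^{n-1}},\qquad\card\mathcal Q_n\le\prod_{m=0}^{n-3}N_{m+1}\le2^{2^{n-1}}.
\]
Both sequences are increasing and start with the trivial partition. Their common refinements $\mathcal A_n$ therefore form an admissible sequence.

Fix $t$. If $n<j(t)$, then $\Delta(A_n(t))\le\delta(z_n)\le B/w_z(2n)$, since $n(z_n)\ge2n$. By (i), each partial sum of $w_z$ is at most $1-1/B$ times the next. Thus $w_z(n)\le B(1-1/B)^nw_z(2n)$, and the levels $n<j(t)$ contribute at most $B^3$.

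Let $n\ge j(t)$. If $t=z$, then $A_n(t)$ is a singleton. Otherwise, let $V$ be the set of internal vertices of $t$ of depth at least $j(t)$. Then $\Delta(A_n(t))\le\delta(v)$ for the first $v\in V$ with $n\le n(v)+2$, and the diameter is $0$ if there is no such $v$. By (i) and (\ref{weight}), these levels contribute at most
\[
\sum_{v\in V}\delta(v)\sum_{n\le n(v)+2}w_z(n)\le4B\sum_{v\in V}\delta(v)w_z(n(v))\le8B^2.
\]
The last step uses (ii) for the first vertex of $V$ and (iii) for the others.
\end{proof}

\subsection{Arbitrary Orlicz functions}

\begin{theorem}\label{lowerall}
For every $N\ge2$ there are a set $T\subset\ell^2$ and a family $\Phi$ of Orlicz functions, each with at most $N$ elements, such that $U(T,\Phi)\gtrsim\log^*N$.

There is also a compact set $T\subset\ell^2$ such that, for every admissible sequence $\mathcal A$, some Orlicz function $\varphi$ satisfies $\gamma_\varphi(T,d)<\infty$ and $S_\varphi(\mathcal A)=\infty$.
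\end{theorem}

\begin{proof}
Build an infinite leveled tree in breadth-first order $v_1,v_2,\dots$, starting from the root $v_1$. When $v_j$ is reached, give it level $8j^2$ and append its children to the list. Cut the tree at depth $D\le\infty$, and put $\delta(v_j)=2^{-4j^2-j}$. For a branch $z$, define
\[
b_z(x)=\sum_{v_j\in z\text{ internal}}\Big(j-\frac{|x-8j^2|}{4}\Big)_+,\qquad\rho_z(y)=\sqrt y\;2^{b_z(\log_2y)}.
\]
The summands have disjoint supports, all contained in $[4,\infty)$. So $\rho_z(y)=\sqrt y$ for $y\le1$, and the slopes of $x\mapsto\log_2\rho_z(2^x)$ lie in $[1/4,3/4]$. It follows that $\rho_z^{-1}(u)/u$ increases from $0$ to $\infty$, and
\[
\psi_z(x)=\int_0^{|x|}\frac{\rho_z^{-1}(u)}{u}\,du
\]
is an $N$-function. Both $\psi_z$ and $\varphi_z:=\psi_z^*$ equal $x^2/2$ on $[-1,1]$, so $\varphi_z$ is an Orlicz function. From $\rho_z^{-1}(x/2)\le\psi_z(x)\le\rho_z^{-1}(x)$ for $x>0$, we get
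\[
2^{n/2+b_z(n)}\le w_z(n)\le2\cdot2^{n/2+b_z(n)}.
\]
Hence $w_z(m)\le2\cdot2^{-(n-m)/4}w_z(n)$ for $m\le n$. Also, for internal $v_j$, the product $\delta(v_j)w_z(8j^2)$ lies in $[1,2]$ if $v_j\in z$, and is at most $2^{1-j}$ otherwise. We have a test tree with $B=13$.

For $D=\infty$, Proposition \ref{tree} gives the second assertion. For finite $D$, it gives $U(T,\{\varphi_z\})\gtrsim D$. The number $V_j$ of vertices of depth at most $j$ satisfies $V_0=1$ and $V_{j+1}\le V_j(1+N_{8V_j^2+1})$. Each step raises $\log^*V_j$ by at most a constant, so $\log^*V_D\le CD$. For large $N$ we may thus choose $D\asymp\log^*N$ with $V_D\le N$. For the remaining $N$, use $U\ge1$.
\end{proof}

\subsection{Logarithmic corrections}

\begin{theorem}\label{lowerlog}
Let $\Phi$ be an $s$-logarithmic family. There is $c=c(\Phi)>0$ such that, for every $N\ge2$, some $T\subset\ell^2$ with at most $N$ points satisfies $U(T,\Phi)\ge c\,\alpha(N)^s$.
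\end{theorem}

Here we cannot place bumps in the weights freely. We produce the same effect by small changes of the $s+1$ exponents. For $0\le i\le s$, let
\[
E_i=\{\eta\in\mathbb R^{s+1}:\eta_j=0\text{ for all }j<i\},
\]
and let $\mathbf e_i$ be the $i$-th coordinate vector.

\begin{definition}
An \emph{$(i,m)$-pattern} is a finite leveled tree with all levels at least $m$, together with a vector $\eta^z\in E_i$ for each branch $z$. We require that $|\eta^z|\le1/m$, that the coordinates $\eta_i^z$ are distinct, and that for all branches $z,z'$ and every internal $v\in z$,
\begin{equation}\label{pattern}
(\eta^{z'}-\eta^z)[n(v)]\le
\begin{cases}1/m,&v\in z',\\-m,&v\notin z'.\end{cases}
\end{equation}
Its \emph{size} is the least integer that bounds the number of branches, all the levels, and all the numbers $|\eta_i^z-\eta_i^{z'}|^{-1}$ with $z\ne z'$.
\end{definition}

Let $G(R)$ be the least integer $n$ with $L_s(n)\ge256R^2$. Then $G(R)\ge256R^2$, and $G$ is bounded by a tower of exponentials whose height depends only on $s$. We can therefore fix $k_0=k_0(s)\ge3$ such that
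\begin{equation}\label{kzero}
F_{k_0}(m)\ge\max\{G(m),m^2N_{m+1}\},\qquad m\ge4.
\end{equation}
If $j\le s$ and $n\ge G(R)$, then $L_{j+1}(n)\le\sqrt{L_j(n)}\le L_j(n)/(16R)$. Consequently, for such $j$ and $n$, every $\xi\in E_j$ with $|\xi|\le2$ and $\xi_j\le-1/(2R)$ satisfies
\begin{equation}\label{lead}
\xi[n]\le-\frac{L_j(n)}{2R}+2L_{j+1}(n)\le-\frac{3L_j(n)}{8R}\le-96R.
\end{equation}

\begin{lemma}\label{patterns}
For all integers $0\le r\le s$, $k\ge0$ and $m\ge4$, there is an $(s-r,m)$-pattern of depth $\binom{r+k}{k}$ and size at most $F_{k_0+2(r+k)}(m)$.
\end{lemma}

\begin{proof}
Put $i=s-r$ and argue by induction on $r+k$. If $r=0$ or $k=0$, take a root of level $m$ with $M=N_{m+1}$ leaves, and the vectors $j\mathbf e_i/(Mm^2)$, $1\le j\le M$. This is a pattern of depth $1$ and size $Mm^2$, and (\ref{kzero}) applies. From now on, let $r,k\ge1$.

\emph{Construction.} Use the case $(r-1,k)$ to choose an $(i+1,2m)$-pattern $P_0$, of size $R_0\ge2m$. Number its branches $1,\dots,M$ so that their vectors satisfy
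\[
\eta^1_{i+1}>\eta^2_{i+1}>\dots>\eta^M_{i+1}.
\]
For $j=1,\dots,M$ in turn, put $m_j=G(R_{j-1})$ and use the case $(r,k-1)$ to choose an $(i,m_j)$-pattern $P_j$. Denote its size by $R_j\ge m_j$ and its vectors by $\zeta^y$. Identify the root of $P_j$ with the $j$-th leaf of $P_0$. This gives a leveled tree, whose depth is $\binom{r+k}{k}$ by Pascal's rule. We identify its branches with those of $P_1,\dots,P_M$.

Let $y_j$ be the branch of $P_j$ that maximizes $\zeta_i^y$. For a branch $y$ of $P_j$, define
\[
\omega^y=\eta^j+\zeta^y+\sum_{1\le l<j}\Big(\zeta_i^{y_l}+\frac1{R_l}\Big)\mathbf e_i\ \in E_i.
\]
Since $m_{l+1}\ge256R_l^2$, we have $\sum_{l>j}2/m_l\le1/(64R_j^2)$ for every $j\ge0$. This has two consequences. First,
\begin{equation}\label{close}
|\omega^y-\eta^j|\le\frac1{64R_0^2}\qquad\text{for every branch $y$ of }P_j,
\end{equation}
and in particular $|\omega^y|\le1/m$. Second, since all $\eta_i^j$ vanish,
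\begin{equation}\label{gap}
\frac1{2R_j}\le\omega_i^{y'}-\omega_i^{y_j}\le\frac2{R_j}\qquad\text{for every branch $y'$ of }P_{j'},\ j'>j\ge1.
\end{equation}
Thus later subtrees have a larger $i$-th coordinate and a smaller $(i+1)$-th coordinate.

\emph{Verification of \textup{(\ref{pattern})}.} An internal vertex of $P_0$ has level at most $R_0$. By (\ref{close}), replacing the vectors $\eta^j$ by the vectors $\omega^y$ changes the left side of (\ref{pattern}) there by at most $1/(32R_0)\le1/(2m)$. Since $P_0$ has parameter $2m$, the condition holds with parameter $m$.

Now let $v$ be an internal vertex on a branch $y$ of $P_j$, $j\ge1$, and put $n=n(v)\in[m_j,R_j]$. Let $y'$ be a branch of $P_{j'}$. If $j'=j$, then $\omega^{y'}-\omega^y=\zeta^{y'}-\zeta^y$, and the condition is inherited from $P_j$.

If $j'<j$, then (\ref{gap}) gives $\omega_i^{y'}-\omega_i^y\le-1/(2R_{j'})$. As $n\ge G(R_{j'})$, inequality (\ref{lead}) yields $(\omega^{y'}-\omega^y)[n]\le-96R_{j'}\le-m$.

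If $j'>j$, write $\omega^{y'}-\omega^{y_j}=x\mathbf e_i+\xi$ with $\xi\in E_{i+1}$. By (\ref{gap}), $xL_i(n)\le2n/R_j\le2$. By (\ref{close}) and the numbering of the branches of $P_0$,
\[
\xi_{i+1}\le-\frac1{R_0}+\frac1{32R_0^2}\le-\frac1{2R_0}.
\]
As $n\ge G(R_0)$, inequality (\ref{lead}) gives $\xi[n]\le-96R_0$. Finally, $(\omega^{y_j}-\omega^y)[n]\le1$ by (\ref{pattern}) for $P_j$, whether or not $v\in y_j$. Adding these bounds gives $(\omega^{y'}-\omega^y)[n]\le3-96R_0\le-m$.

\emph{Size.} There are at most $\sum_{j\ge1}R_j\le2R_M$ branches, and all levels are at most $R_M$. By (\ref{gap}) and the sizes of the $P_j$, distinct branches have $i$-th coordinates at least $1/(2R_M)$ apart. So the size is at most $2R_M$.

Put $\kappa=k_0+2(r+k)$ and $F=F_{\kappa-2}$. By (\ref{kzero}), $F(x)\ge G(x)\ge3x$ for $x\ge4$. The induction hypothesis gives $R_0\le F^{(2)}(m)$ and $R_j\le F^{(2)}(R_{j-1})$. Since $M\le R_0$ and $3R_0\le F^{(3)}(m)\le F_{\kappa-1}(m)$,
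\[
2R_M\le F^{(2R_0+1)}(R_0)\le F_{\kappa-1}(3R_0)\le F_{\kappa-1}^{(2)}(m)\le F_\kappa(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerlog}]
Since $U\ge1$, we may assume that $N$ is large in terms of $\Phi$. Put
\[
k=\lfloor\alpha(N)/3\rfloor,\qquad D=\binom{s+k}{s},\qquad\kappa=k_0+2(s+k).
\]
Lemma \ref{patterns} gives a $(0,D)$-pattern of depth $D$ and size at most $F_\kappa(D)$. For large $k$ we have $D\le2^k\le F_\kappa(\kappa+1)$ and $\kappa+1<\alpha(N)$. The number of branches is therefore at most $F_{\kappa+1}(\kappa+1)<N$.

The map $\theta$ of Lemma \ref{logweights} is a homeomorphism from $(1,\infty)\times\mathbb R^s$ onto $(0,1)\times\mathbb R^s$. Fix an interior point $\theta^\circ$ of $\theta(\Theta)$. For large $D$, each $\theta^\circ+\eta^z$ belongs to $\theta(\Theta)$. Let $\varphi_z\in\Phi$ be the corresponding function, and put $\delta(v)=1/\max_zw_z(n(v))$, where the maximum is over all branches. This is nonincreasing along branches. By (\ref{lw}) and (\ref{pattern}),
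\[
\frac1{eK_0^2}\le\delta(v)w_z(n(v))\le1\quad(v\in z),\qquad\delta(v)w_z(n(v))\le K_0^2e^{-D}\quad(v\notin z).
\]
Together with the second part of (\ref{lw}), this shows that we have a test tree with $B=eK_0^2$. Proposition \ref{tree} gives $U(T,\Phi)\ge D/(9B^4)$, and $D\ge k^s/s!$.
\end{proof}

Theorems \ref{upper}, \ref{lowerall} and \ref{lowerlog}, with Remark \ref{powers} and Lemma \ref{logweights}, prove (\ref{main}).

\subsection{Majorizing measures and Euclidean index sets}

\begin{corollary}
Every metric space $(T,d)$ has an admissible sequence $\mathcal A$ and a discrete probability measure $\mu$ such that, for all $1\le\beta<\infty$,
\begin{align*}
\sup_{t\in T}\sum_{n\ge0}2^{n/\beta}\Delta(A_n(t))&\lesssim\gamma_\beta(T,d),\\
\sup_{t\in T}\int_0^\infty\Big(\log\frac1{\mu(B(t,\varepsilon))}\Big)^{1/\beta}d\varepsilon&\lesssim\gamma_\beta(T,d),
\end{align*}
where $B(t,\varepsilon)$ is the closed ball of radius $\varepsilon$ about $t$.
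\end{corollary}

\begin{proof}
The first bound is Theorem \ref{upper}(a) for the weights $2^{n/\beta}$, which satisfy (\ref{weight}). The passage to a measure is standard \cite{T21}. For each $n$, spread mass $2^{-n-1}$ evenly over one point from each cell of $\mathcal A_n$. If $\varepsilon\ge\Delta(A_{n+1}(t))$, then $\log(1/\mu(B(t,\varepsilon)))\le2^{n+2}$. The integrand vanishes for $\varepsilon\ge\Delta(T)$. Hence the integral is at most $4\sum_n2^{n/\beta}\Delta(A_n(t))$.
\end{proof}

\begin{corollary}
Let $m\ge2$. The supremum of $U(T,\Phi)$ over subsets $T$ of Euclidean $\mathbb R^m$ is of order $\log^*m$ when $\Phi$ consists of all Orlicz functions. When $\Phi$ is $s$-logarithmic, it is of order $\alpha(m)^s$, with constants depending on $\Phi$.
\end{corollary}

\begin{proof}
By a volume comparison, subsets of $\mathbb R^m$ are $9^m$-doubling. We have $\log^*9^m\lesssim\log^*m$. Also $9^m\le F_2^{(2)}(m)$, which gives $\alpha(9^m)\le\alpha(m)+2$. So the upper bounds follow from Theorem \ref{upper}. The lower bounds follow from Theorems \ref{lowerall} and \ref{lowerlog}, because $m$ points of $\ell^2$ span at most $m$ dimensions.
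\end{proof}

\section{Discussions}

The loss incurred by fixing a chain in advance is controlled by how often two rescaled weights can cross. One crossing allows a constant loss. With $s+1$ crossings the loss on $N$-point spaces is at most of order $\alpha(N)^s$, and the usual logarithmic scales attain this order. The lower bounds concern the chaining sum of a fixed sequence. They do not affect the estimate $\mathsf E\sup_tX_t\lesssim\gamma_\varphi(T,d)$ for centered processes satisfying (\ref{incr}), whose proof may choose the sequence after $\varphi$.

Our examples are ultrametric, so the underlying tree is the same for every $\varphi$. What has to depend on $\varphi$ is the level at which each part of the tree is split. This suggests a weaker requirement, which we have not settled: does every metric space carry one ultrametric $\rho\ge d$ with $\gamma_\varphi(T,\rho)\lesssim\gamma_\varphi(T,d)$ for all Orlicz functions $\varphi$? We have also not determined how the constants in the second line of (\ref{main}) depend on $s$.

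\begin{thebibliography}{99}

\bibitem{BDOS} S. Borst, D. Dadush, N. Olver and M. Sinha, \emph{Majorizing measures for the optimizer}, arXiv:2012.13306.

\bibitem{BK} V. V. Buldygin and Yu. V. Kozachenko, \emph{Metric Characterization of Random Variables and Random Processes}, Amer. Math. Soc., 2000.

\bibitem{CLLW} Y. Chen, P. Li, D. Liu and H. Wang, \emph{On Talagrand's functional and generic chaining}, arXiv:2309.05498.

\bibitem{DL} S. Dasgupta and P. M. Long, \emph{Performance guarantees for hierarchical clustering}, J. Comput. System Sci. \textbf{70} (2005), 555--569.

\bibitem{Di} S. Dirksen, \emph{Tail bounds via generic chaining}, Electron. J. Probab. \textbf{20} (2015), no. 53.

\bibitem{Du} R. M. Dudley, \emph{The sizes of compact subsets of Hilbert space and continuity of Gaussian processes}, J. Funct. Anal. \textbf{1} (1967), 290--330.

\bibitem{Fe} X. Fernique, \emph{R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes}, Lecture Notes in Math. 480, Springer, 1975, 1--96.

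\bibitem{GP} A. Goel and I. Post, \emph{One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk}, Theory Comput. \textbf{8} (2012), 351--368.

\bibitem{HS} S. Hart and M. Sharir, \emph{Nonlinearity of Davenport--Schinzel sequences and of generalized path compression schemes}, Combinatorica \textbf{6} (1986), 151--177.

\bibitem{HWW} X. Hu, H. Wang and X. Wu, \emph{Majorizing measures for canonical processes with log-concave tails}, arXiv:2609.13959.

\bibitem{KR} M. A. Krasnosel'skii and Ya. B. Rutickii, \emph{Convex Functions and Orlicz Spaces}, Noordhoff, 1961.

\bibitem{Po} G. P\'olya, \emph{On the mean-value theorem corresponding to a given linear homogeneous differential equation}, Trans. Amer. Math. Soc. \textbf{24} (1922), 312--324.

\bibitem{T87} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. \textbf{159} (1987), 99--149.

\bibitem{T21} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Springer, 2021.

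\bibitem{vH} R. van Handel, \emph{Chaining, interpolation and convexity II: The contraction principle}, Ann. Probab. \textbf{46} (2018), 1764--1805.

\bibitem{Yao} A. C. Yao, \emph{Space-time tradeoff for answering range queries}, Proc. 14th ACM Symposium on Theory of Computing, 1982, 128--136.

\end{thebibliography}

\end{document}
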